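\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exmp}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Mult}{\mathtt{Mult}}
\newcommand{\Ch}{\mathit{Ch}}
\newcommand{\Gu}{\mathit{Gu}}
\newcommand{\E}{\mathbb{E}}

\title{Pseudo-Polynomial Computation of Voting Power\\
in Delegative Simple Games: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D'Angelo, Delfaraz and Gilbert (AAMAS 2022) proved that the Banzhaf measure and
the Shapley--Shubik index of a voter in a delegative simple game can be computed
with $O(n^2w_{\max}^2)$ and $O(n^4w_{\max}^2)$ arithmetic operations. Here the
$n$ voters have positive integer weights at most $w_{\max}$, and their
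delegations are acyclic. We give a short, self-contained proof. A one-line
recursion computes the probability that a random coalition loses, and each
measure is obtained from two runs of it. Under the same assumptions, the proof
gives the better bounds $O(n^2w_{\max})$ and $O(n^3w_{\max})$.
\end{abstract}

\section{Introduction}

In a Weighted Voting Game (WVG), a coalition wins when the weights of its
members add up to at least a given quota. To measure power in liquid democracy,
Zhang and Grossi~\cite{ZG} introduced Delegative Simple Games (DSG). In these
games voters may delegate to one another, and the weight of a voter counts for a
coalition only if her whole delegation chain belongs to it.

\begin{exmp}\label{ex:intro}
Voters $1,2,3,4$ have weights $1,1,1,2$, and the quota is $3$. Voters $1$ and
$4$ vote themselves, and the delegations are $3\to2\to1$. The coalition
$\{1,2,3\}$ collects weight $3$ and wins. The members of $\{2,3,4\}$ are heavier
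in total, but this coalition collects only weight $2$ and loses, because the
absence of voter $1$ makes voters $2$ and $3$ inactive.
\end{exmp}

Example~\ref{ex:intro} shows why counting coalitions by size and weight is less
convenient in a DSG than in a WVG. Inactive voters add to the size of a
coalition but not to its weight, and the weight that a voter brings depends on
who else is present. D'Angelo, Delfaraz and Gilbert~\cite[Theorem~4.1]{DDG}
carried out this count by dynamic programming. For $n$ voters with acyclic
delegations and positive integer weights at most $w_{\max}$, they compute the
Banzhaf measure of a given voter with $O(n^2w_{\max}^2)$ arithmetic operations,
and her Shapley--Shubik index with $O(n^4w_{\max}^2)$.

\paragraph{Our contribution.}
We give a simpler proof of this theorem, in the same setting and cost model.
Instead of counting the coalitions that a voter $i$ can turn from losing to
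winning, we compute the probability that a random coalition loses, once with $i$
forced out and once with $i$ forced in, and subtract. Inactive voters then need
not be counted, since the probabilities of their choices sum to one. The
position of $i$ among the delegations plays no role either, since forcing her in
or out changes only one input number. Apart from the independence of the voters'
choices, the proof uses only Euler's beta integral. It also saves a factor
$w_{\max}$ in the first bound and a factor $nw_{\max}$ in the second.

\section{Related Work}

The closest work is~\cite{DDG}, which contains the only earlier proof of the
theorem that we know of. (Its results on bribery are not considered here.) That
proof orders the voters by a depth-first search from $i$ and fills a table
indexed by position, weight and coalition size, with binomial sums accounting
for inactive voters. It builds one such table for the subtree of $i$ and another
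for the remaining voters, and joins the two by a triple sum. When $i$ delegates,
a second case deletes the voters above her and adjusts the quota and the sizes.
We keep the observation that an absent voter silences her whole subtree, and our
recursion is also depth-first. We do not need the special ordering, the binomial
sums, the split and join, or the second case.

The ideas that replace them are classical. Generating functions for WVGs go back
to Cantor, as reported by Mann and Shapley~\cite{MS}, and to Brams and
Affuso~\cite{BA}. The description of both measures through independent random
participation is due to Owen~\cite{Owen72,Owen75}; see also
Straffin~\cite{Straffin}. Equation~\eqref{eq:G} below is a weighted, finite-tree
form of the usual equation for the total progeny of a branching
process~\cite{Harris}. Passing a table into a subtree, rather than merging the
tables of subtrees, is the device of Johnson and Niemi~\cite{JN} and of Cho and
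Shaw~\cite{CS} for the tree knapsack problem. Our contribution is to combine
these ideas for DSGs.

Our bounds equal those of the standard dynamic programs for one voter in a
WVG~\cite{MM}. Faster algorithms for WVGs were given by Uno~\cite{Uno} and, when
the quota is subexponential, by Kakimura and Terai~\cite{KT}. Fern\'andez et
al.~\cite{Fernandez} and Skibski et al.~\cite{Skibski} compute power in a
different variant of WVGs, where cooperation is restricted by an undirected
communication graph. Other measures of power in liquid democracy are studied by
Colley et al.~\cite{CDG}, who draw the delegations at random, and by Grossi et
al.~\cite{Grossi}, who use the expected weight that reaches a voter.

\section{Preliminaries}

\subsection{Simple games}

A simple game on a set $V$ of $n$ voters is a map $\nu:2^V\to\{0,1\}$. A
coalition $S\subseteq V$ wins if $\nu(S)=1$ and loses otherwise. For
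$i\notin S$, write $\delta_i(S)=\nu(S\cup\{i\})-\nu(S)$.

\begin{definition}\label{def:power}
The Banzhaf measure and the Shapley--Shubik index of voter $i$ are,
respectively,
\[
\sum_{S\subseteq V\setminus\{i\}}\frac{\delta_i(S)}{2^{n-1}}
\qquad\text{and}\qquad
\sum_{S\subseteq V\setminus\{i\}}\frac{|S|!\,(n-1-|S|)!}{n!}\,\delta_i(S).
\]
\end{definition}

\subsection{A model of liquid democracy}

We use the model of~\cite{DDG}. Each voter $v$ has a positive integer weight
$w_v\le w_{\max}$. The quota is a positive integer $q\le\sum_v w_v$, so
$q\le nw_{\max}$. A function $d:V\to V$ records the delegations: $v$ is a
\emph{guru} if $d(v)=v$, and otherwise she delegates to $d(v)$. Delegations are
acyclic, so they form a forest whose roots are the gurus. We write $\Gu$ for the
set of gurus, $\Ch(v)=\{u\ne v:d(u)=v\}$ for the set of children of $v$, and
$T(v)$ for the set of voters in the subtree rooted at $v$. The \emph{chain} from
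$u\in T(v)$ to $v$ is the set of voters on the path between them, both ends
included.

In~\cite{DDG}, the quota must also exceed half of the total weight, and
delegations must follow the arcs of a social network. We need neither
restriction.

\subsection{Delegative simple games}

\begin{definition}
A voter is \emph{active} in a coalition $S$ if the chain from her to her guru is
contained in $S$. Let $\gamma(S)$ be the total weight of the voters active in
$S$. In the \emph{delegative simple game}, $S$ wins if and only if
$\gamma(S)\ge q$. The Banzhaf measure and the Shapley--Shubik index of voter $i$
in this game are denoted by $DB_i$ and $DS_i$.
\end{definition}

As in the analysis of~\cite{DDG}, an arithmetic operation has unit cost.
Remark~\ref{rem:bits} bounds the size of the numbers involved.

\section{Computation of DB and DS}

\begin{theorem}\label{th:main}
Consider a DSG with $n$ voters, acyclic delegations, positive integer weights at
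most $w_{\max}$ and quota $q$. For any given voter $i$, the values $DB_i$ and
$DS_i$ can be computed exactly with $O(nq)$ and $O(n^2q)$ operations,
respectively, and hence with $O(n^2w_{\max})$ and $O(n^3w_{\max})$ operations.
\end{theorem}

To prove the theorem, let $C$ be a random coalition that contains each voter $v$
with probability $p_v$, independently of the others. We compute with polynomials
in $x$ modulo $x^q$, stored as arrays of $q$ coefficients. The following
procedure takes a set $U$ of voters and a polynomial $f$, passed by value.

\begin{center}
\fbox{\parbox{13cm}{
$\Mult(U,f)$:\\[3pt]
\hspace*{1.5em}\textbf{for each} $v\in U$ \textbf{do}\quad
$f\leftarrow(1-p_v)\,f+p_v\,\Mult\bigl(\Ch(v),\,x^{w_v}f\bigr)$\\[3pt]
\hspace*{1.5em}\textbf{return} $f$
}}
\end{center}

\begin{lemma}\label{lem:mult}
$\Mult(\Gu,1)$ returns $\E[x^{\gamma(C)}]$ modulo $x^q$. In particular, the $q$
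coefficients of the result sum to $\Pr[\gamma(C)<q]$, the probability that $C$
loses.
\end{lemma}

\begin{proof}
Let $X_v$ be the total weight of the voters in $T(v)$ whose chain to $v$ is
contained in $C$, and let $G_v=\E[x^{X_v}]$. Then $X_v=0$ if $v\notin C$, and
$X_v=w_v+\sum_{u\in\Ch(v)}X_u$ if $v\in C$. Also
$\gamma(C)=\sum_{g\in\Gu}X_g$. Each $X_u$ depends only on $C\cap T(u)$, and the
choices of disjoint sets of voters are independent. Hence
\begin{equation}\label{eq:G}
G_v=1-p_v+p_v\,x^{w_v}\prod_{u\in\Ch(v)}G_u
\qquad\text{and}\qquad
\E[x^{\gamma(C)}]=\prod_{g\in\Gu}G_g .
\end{equation}
It therefore suffices to show that $\Mult(U,f)$ returns $f\prod_{v\in U}G_v$
modulo $x^q$. This is clear for $U=\emptyset$. If it holds for the inner calls,
then the assignment for $v$ replaces $f$ by
$(1-p_v)f+p_v\,x^{w_v}f\prod_{u\in\Ch(v)}G_u=fG_v$. The claim follows by
induction.
\end{proof}

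\begin{proof}[Proof of Theorem~\ref{th:main}]
Set $p_v=p$ for every $v\ne i$. Let $L_0(p)$ and $L_1(p)$ be the probabilities
that $C$ loses when $p_i=0$ and when $p_i=1$. Their difference is
\[
s(p):=L_0(p)-L_1(p)
=\sum_{S\subseteq V\setminus\{i\}}p^{|S|}(1-p)^{n-1-|S|}\,\delta_i(S).
\]
Since $\int_0^1p^k(1-p)^{n-1-k}\,dp=k!\,(n-1-k)!/n!$,
Definition~\ref{def:power} gives
\[
DB_i=s(1/2)\qquad\text{and}\qquad DS_i=\int_0^1 s(p)\,dp .
\]

By Lemma~\ref{lem:mult}, two runs of $\Mult(\Gu,1)$ yield $s(p)$. The sets $\Gu$
and $\Ch(v)$ are read from $d$ in time $O(n)$. A run executes the assignment
once per voter, each time shifting one array of length $q$ and forming a linear
combination of two. Taking $p=1/2$ thus gives $DB_i$ in $O(nq)$ operations.

For $DS_i$, make the same two runs with $p$ as an indeterminate. Each assignment
raises the largest degree in $p$ seen so far by at most one, so the array
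entries are polynomials in $p$ of degree at most $n$. They are only copied,
added, or multiplied by $0$, $1$, $p$ or $1-p$, at a cost of $O(n)$ each. After
$O(n^2q)$ operations we know $s(p)=\sum_{k<n}a_kp^k$, and
$DS_i=\sum_{k<n}a_k/(k+1)$.
\end{proof}

\begin{exmp}
Take $i=2$ in Example~\ref{ex:intro}. Modulo $x^3$, the two runs return
\[
(1-p+px)(1-p+px^2)
\qquad\text{and}\qquad
\bigl(1-p+px^2(1-p+px)\bigr)(1-p+px^2).
\]
Adding the coefficients of $1$, $x$ and $x^2$ gives $L_0(p)=1-p^2$ and
$L_1(p)=1-2p^2+p^3$. Hence $s(p)=p^2-p^3$, so $DB_2=1/8$ and
$DS_2=1/3-1/4=1/12$. Indeed, $\{1,3\}$ is the only coalition that voter $2$
turns from losing to winning.
\end{exmp}

\begin{remark}\label{rem:bits}
The array computations use numbers of $O(n)$ bits, like the coalition counts
of~\cite{DDG}. For $p=1/2$, all entries are multiples of $2^{-n}$ in $[0,1]$.
For indeterminate $p$, each array represents an integer polynomial in $x$ and
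$p$. The absolute values of its coefficients sum to at most $3^n$, because an
assignment at most triples the largest such sum seen so far. Only the final sum
for $DS_i$ uses the common denominator $n!$, which already appears in
Definition~\ref{def:power}.
\end{remark}

\section{Conclusion}

We reproved the theorem of D'Angelo, Delfaraz and Gilbert on computing voting
power in DSGs, with better bounds, by deriving both measures from the
probability that a random coalition loses. Lemma~\ref{lem:mult} allows a
different probability for each voter, so it also applies to independent voters
with unequal approval rates. One direction for further work is to combine
Equation~\eqref{eq:G} with the fast power series arithmetic used for WVGs
in~\cite{KT}.

\end{document}
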